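# Recovering an experiment from the moments of the Rescorla–Wagner model

Claude

*Autonomous unpublished manuscript*

## Abstract

When trials are presented at random, the associative strengths of the Rescorla–Wagner model usually keep fluctuating around their equilibrium. This paper asks how many moments of those fluctuations are needed to recover the entire joint distribution of the cues and the outcome. I consider experiments with $n$ binary cues, a constant background, and a unique equilibrium, and I assume that the model's parameters are known and lie in the usual stable range. For every such choice of parameters, the moments up to order $\lceil n/2\rceil+1$ determine a generic experiment. The moments up to order $\lfloor n/2\rfloor$ determine no experiment in which every type of trial occurs. The required order is thus exactly $n/2+1$ for even $n$, and is known to within one for odd $n$. Among experiments that show at most $m$ cues at once, order $m+1$ suffices generically, and it is necessary when $n$ is large. Finally, any given experiment is determined by finitely many moments for almost all parameter values, unless it is deterministic and has a perfect equilibrium.

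*Keywords:* Rescorla–Wagner model; Causal learning; Stationary distribution; Identifiability

## 1. Introduction

The model of Rescorla and Wagner (1972), henceforth the R–W model, is usually compared with other theories of causal learning through its long-run predictions. Danks (2003) characterized those predictions as equilibria: vectors of associative strengths whose expected change is zero. He also observed that a learner will often reach only a neighborhood of the equilibrium, since the strengths continue to move from trial to trial.

An equilibrium retains little of the experiment that produced it. With $n$ cues and a background, it consists of $n+1$ numbers, while the experiment has $2^{n+1}-1$ free probabilities. Suppose, for example, that a plant blooms exactly when it receives both or neither of two fertilizers. If the four treatments are equally common, the equilibrium is the same as it would be if blooming were decided by a coin flip. It is tempting to conclude that the learner keeps no trace of the difference. But the equilibrium is only the mean of the learner's long-run distribution. How much of the experiment survives in the covariances and higher moments, and how many of them must we know to recover all of it?

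There are two reasons to ask. First, rival theories use quantities that an equilibrium generally loses, such as conditional contrasts and causal powers (Cheng, 1997). We should know whether the learning rule destroys this information or whether we discard it when we average. Second, the answer says which summaries of the model can distinguish two experiments that have the same equilibrium.

One strand of earlier work concerns limiting strengths (Chapman & Robbins, 1990; Danks, 2003; for periodic training, Aguirre, 2026). A second treats learning as a Markov process and derives moments from the experiment (Bush & Mosteller, 1955; Norman, 1972). Its modern counterpart studies stochastic gradient descent, of which the R–W model is an instance (Dieuleveut, Durmus, & Bach, 2020; Yaida, 2019).

A third strand runs in the direction needed here. It fits the probabilities in a system of random maps to the moments of an invariant measure (Barnsley & Demko, 1985; Forte & Vrscay, 1995). Shafiei, Shorten, and Marecek (2026) relate identifiability to the linear independence of the images of that measure, and note that independence holds when the images are mutually singular. The linear equations used below belong to this strand. However, the R–W model offers no general guarantee that the images are separated, and independence alone would not tell us how many moments are needed. I know of no earlier determination of that number for the R–W model.

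In this paper, I determine the required order exactly for an even number of cues, and to within one for an odd number. The result allows arbitrary saliences and unequal learning rates in the stable range. I also find the exact order for designs with many cues and small compounds. I then turn to the special experiments that a generic theorem might miss.

## 2. The Rescorla–Wagner model

Let $C_0$ be the constant background and $C_1,\dots,C_n$ the other cues, with $n\ge1$. A *pattern* is a vector $x=(1,x_1,\dots,x_n)$ of zeros and ones, and its *size* is $w=x_1+\dots+x_n$. A *trial type* is a pair $s=(x,o)$, where $o\in\{0,1\}$ records the outcome.

Let $A$ be the diagonal matrix of saliences $\alpha_0,\dots,\alpha_n$, and write $\beta(1)=\beta_1$ and $\beta(0)=\beta_2$ for the learning rates. With strengths scaled so that $\lambda=1$, a trial of type $s$ changes the strength vector $V$ to

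$$f_s(V)=V+\beta(o)\,Ax\,(o-x\cdot V).\tag{1}$$

The parameters are *admissible* if they are positive and $\max(\beta_1,\beta_2)\sum_i\alpha_i<2$. This includes the customary range, in which no trial overcorrects its error. All parameters below are admissible.

An *experiment* is a probability distribution $P$ on trial types whose patterns span $\mathbb R^{n+1}$. This is Danks's condition for a unique equilibrium. Trials are drawn independently from $P$.

Let $\Pi_k$ be the polynomials in $V$ of total degree at most $k$, and write $\mu(\varphi)$ for the expectation of $\varphi$ under a distribution $\mu$. The *moments up to order $k$* are the values of $\mu$ on $\Pi_k$, including all mixed moments. The following facts are standard (proof in the appendix).

**Lemma 1.** *Every experiment has a unique stationary distribution $\mu$, which has a finite exponential moment. From any initial strengths, the distribution of $V$ and all its moments converge to those of $\mu$. On $\Pi_k$, $\mu$ is the only linear functional satisfying $\mu(1)=1$ and*

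$$\sum_s P(s)\,\bigl[\mu(\varphi\circ f_s)-\mu(\varphi)\bigr]=0\qquad(\varphi\in\Pi_k).\tag{2}$$

For $k=1$, Eq. (2) says that the mean of $\mu$ is the equilibrium.

For any $k$, taking $\varphi$ to be each nonconstant monomial gives a nonsingular square system for the moments. By Cramer's rule, the moments are therefore rational functions of $P$ and the parameters, with a denominator that is nonzero for every experiment and all admissible parameters. These functions are also defined for nearby vectors of real weights, and they are unchanged when all the weights are rescaled.

## 3. Recovering the experiment

Suppose we know the parameters and the moments up to order $k$. Since $f_s$ is affine, we can compute $\mu(\varphi\circ f_s)$ for every monomial $\varphi\in\Pi_k$ and every trial type $s$. Arrange these numbers in a matrix $G_k$, with a row for each monomial and a column for each trial type. Then Eq. (2) becomes

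$$G_kP=\bigl(\mu(\varphi)\bigr)_\varphi.\tag{3}$$

By Lemma 1, an experiment $P'$ has the same moments as $P$ up to order $k$ if and only if it also solves (3). So if the columns are independent, Gaussian elimination recovers the experiment, and with it every conditional contrast. The problem is to find the order at which they become independent.

Let $\mathcal E_m$ be the class of experiments whose patterns have size at most $m$, where $1\le m\le n$. Thus $\mathcal E_n$ contains all experiments. A statement holds *generically* in $\mathcal E_m$ if it holds outside the zero set of a polynomial that does not vanish identically on $\mathcal E_m$.

**Theorem 1.** *Fix any admissible parameters, and let*

$$k=\min\bigl(m,\lceil n/2\rceil\bigr)+1.$$

*Generically, an experiment in $\mathcal E_m$ is the only member of $\mathcal E_m$ with its long-run moments up to order $k$.*

**Theorem 2.** *Fix any admissible parameters.*

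*(a) If $n\ge2k$, then every experiment in which all trial types occur shares its moments up to order $k$ with a continuum of other experiments. For common initial strengths, this holds after every number of trials, as well as in the long run.*

*(b) If $2\sum_{j\le m}\binom nj>\binom{n+1+k}{k}$, then every experiment in $\mathcal E_m$ that uses all the permitted trial types shares its long-run moments up to order $k$ with a continuum of others in $\mathcal E_m$.*

For fixed $m$ and $k=m$, the two sides of the inequality in (b) are asymptotic to $2n^m/m!$ and $n^m/m!$. The theorems therefore give the following values for the least order that determines a generic experiment.

| Class of experiments | Least order |
|---|---|
| All patterns, $n$ even | $n/2+1$ |
| All patterns, $n$ odd | $(n+1)/2$ or $(n+3)/2$ |
| Single cues and pairs, $n\ge4$ | $3$ |
| At most $m$ cues at once, $n$ large | $m+1$ |

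For instance, if cues are shown only singly or in pairs, then the first three moments generically suffice, however many cues there are.

To see the moments at work, return to the two fertilizers, which is Danks's (2003, Section 10) example of an experiment with no perfect equilibrium. Take the four patterns to be equally likely, with $\alpha_i=1$ and $\beta_1=\beta_2=\beta$. The equilibrium is $V^*=(\tfrac12,0,0)$, both for this experiment and for the coin flip. Writing $\delta=V-V^*$ and $r=o-\tfrac12$, the update is

$$\delta\mapsto\delta+\beta x(r-x\cdot\delta).$$

Since $E\delta=0$ and $r^2=\tfrac14$, the two experiments give the same equation for the covariance matrix. Its solution is $\beta I/8+O(\beta^2)$.

For the coin flip, the third moments of $\delta$ vanish by symmetry. If they also vanished for the fertilizers, then Eq. (2) for $(\delta_1+\delta_2)^3$ would give

$$0=3\beta\,E\bigl[wr(\delta_1+\delta_2-\beta w\,x\cdot\delta)^2\bigr]+\beta^3E[w^3r^3]=-\tfrac38\beta^3+O(\beta^4),$$

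because $E[wr]=0$ and $E[w^3r]=\tfrac34$. Hence, for small $\beta$, the third moments distinguish the two experiments, although the means and covariances do not. The example also shows that Theorem 1 needs its restriction to generic experiments.

## 4. Derivation of the lower bounds

In this section, I prove Theorem 2. For (a), define

$$c(x,o)=(-1)^{w+o}\,\beta(o)^{-k}.$$

Fix $V$, $o$, and $\varphi\in\Pi_k$. By Eq. (1), $\varphi(f_{(x,o)}(V))$ is a polynomial of degree at most $2k$ in $x_1,\dots,x_n$. Its part of degree $2k$ is $\beta(o)^k$ times a polynomial that does not depend on $o$.

Summing over patterns with the sign $(-1)^w$ annihilates every monomial that omits a variable. Since $n\ge2k$, only the part of degree $2k$ can survive, and its contributions for the two outcomes cancel. Therefore

$$\sum_s c_s\,\varphi\circ f_s=0\qquad(\varphi\in\Pi_k).$$

Taking $\varphi=1$ shows that $P+\varepsilon c$ is an experiment for small $\varepsilon$. The identity says that it changes the moments up to order $k$ in exactly the same way as $P$ on every trial.

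For (b), restrict $G_k$ to the permitted trial types. It then has more columns than rows, and so it has a nonzero null vector $c$. The row for $\varphi=1$ gives $\sum_sc_s=0$. For small $\varepsilon$, $P+\varepsilon c$ is thus an experiment that solves (3). □

## 5. Derivation of the upper bound

In this section, I prove Theorem 1. Only trial types of size at most $m$ are considered. As is usual for generic identifiability (e.g., Allman, Matias, & Rhodes, 2009), it is enough to find one vector of weights at which the columns of $G_k$ are independent. I will find one near a simple conditioning experiment.

Replacing $o$ by $1-o$ and $V$ by $(1,0,\dots,0)-V$ exchanges the two learning rates. So we may assume that $\rho=\beta_1/\beta_2\le1$.

Define the *base types* $b_0,\dots,b_n$ as follows: $b_0$ is the background without the outcome, and $b_j$ is the background and cue $C_j$ with the outcome. All of their maps fix $V^\circ=(0,1,\dots,1)$. In the coordinates $z=-\beta_2^{-1}A^{-1}(V-V^\circ)$, Eq. (1) becomes

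$$f_s(z)=\zeta_sx+L_sz,\qquad L_s=I-\beta(o)xx^TA,\qquad \zeta_s=\begin{cases}w&\text{if }o=0,\\ \rho(w-1)&\text{if }o=1.\end{cases}\tag{4}$$

Write $z_s=\zeta_sx$. Then $z_s=0$ exactly when $s$ is a base type.

An experiment made up of the base types has the point mass at $z=0$ as its stationary distribution. Its matrix $G_k$ therefore has entries $\varphi(z_s)$. The first step is to show that these entries separate all the other trial types. That step reduces to interpolation on two parabolas (proof in the appendix).

**Lemma 2.** *Let $0<\rho\le1$, and let $K\ge1$ and $\ell\ge0$ be integers. Let $Z$ be the set of points*

$$(w,\;w^2)\quad\text{and}\quad\bigl(\rho(w-1),\;\rho(w-1)w\bigr),\qquad w=\ell,\dots,\ell+2K-2.$$

*Apart from the origin, these points are distinct. Every function on $Z$ is the restriction of a polynomial of degree at most $K$.*

**Lemma 3.** *Let $k$ be as in Theorem 1. If $\sum_sc_s\varphi(z_s)=0$ for all $\varphi\in\Pi_k$, then $c$ is supported on the base types and its entries sum to zero.*

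**Proof.** The sum is zero because $1\in\Pi_k$. For the other claim, let $\mathcal K$ be the space of vectors $c$, supported on the non-base types, such that $\sum_sc_s\varphi(z_s)=0$ whenever $\varphi\in\Pi_k$ and $\varphi(0)=0$. We must show that $\mathcal K=0$.

The points $z_s$ do not involve the saliences, so $\mathcal K$ is invariant under permutations of the $n$ cues. I use the familiar decomposition of functions on the cube under these permutations (see Filmus, 2016), in the following elementary form.

Suppose $\mathcal K\ne0$. Choose the largest $\ell\ge0$ such that some nonzero $c\in\mathcal K$ changes sign under each of $\ell$ disjoint transpositions. Relabel these as $(1\,2),\dots,(2\ell-1\;2\ell)$. Then $c$ is invariant under every transposition $\tau$ of the remaining cues, since otherwise $c-\tau c$ would contradict the choice of $\ell$. Hence

$$c(x,o)=y(w,o)\prod_{i=1}^{\ell}(x_{2i-1}-x_{2i}),$$

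where $y$ is supported on $\ell\le w\le\min(m,n-\ell)$.

In particular, $\ell\le\min(m,n/2)$, and so $K=k-\ell\ge1$. The definition of $k$ also gives

$$\min(m,n-\ell)\le2k-2-\ell=\ell+2K-2.$$

Now apply $c$ to

$$\varphi(z)=z_1z_3\cdots z_{2\ell-1}\,\Gamma(z_0,\;z_1+\dots+z_n),$$

where $\Gamma$ has degree at most $K$, and where $\Gamma(0,0)=0$ if $\ell=0$. We obtain

$$\sum_{w,o}\binom{n-2\ell}{w-\ell}\,y(w,o)\,\zeta^{\ell}\,\Gamma(\zeta,\zeta w)=0,$$

with $\zeta$ given by (4). Every non-base type has $\zeta\ne0$, and the points $(\zeta,\zeta w)$ lie in the set $Z$ of Lemma 2. We can therefore choose $\Gamma$ to equal one at any one of these points and zero on the rest of $Z$. When $\ell=0$, $Z$ contains the origin, so this choice respects the constraint on $\Gamma$. It follows that $y=0$, a contradiction. □

The base types all have the same column at the point mass, so we need a perturbation to separate them. Give $b_0$ the weight $\kappa=2n\rho$ and each of $b_1,\dots,b_n$ the weight one. Call this vector $p^\circ$. Consider the weights $p^\circ+\varepsilon q$, where $q$ is supported on the non-base types. Negative entries in $q$ are harmless, since we only need to show that a rational function is not identically zero.

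The solution of (2) has the expansion

$$\mu_\varepsilon(\varphi)=\varphi(0)+\varepsilon\,\nu(\varphi)+O(\varepsilon^2).$$

Let $S=\nu(zz^T)$ and $D_j=L_{b_j}SL_{b_j}^T-S$. Differentiating (2) at $\varepsilon=0$ gives

$$\sum_{j=0}^np^\circ_jD_j=-\sum_sq_s\,z_sz_s^T.\tag{5}$$

The left side is an invertible linear function of the symmetric matrix $S$. This follows from the uniqueness in Lemma 1, since the base maps are linear in $z$.

On the right side, we may use the base patterns with their outcomes reversed. Their matrices $z_sz_s^T$ span the symmetric matrices $N$ satisfying

$$N_{ij}=0\quad(1\le i<j\le n),\qquad N_{ii}=N_{0i}\quad(1\le i\le n).\tag{6}$$

Thus any symmetric $S$ for which $\sum_jp_j^\circ D_j$ satisfies (6) arises from some $q$.

Choose

$$S_{00}=0,\qquad S_{0i}=1,\qquad S_{ij}=-\frac{2\alpha_0}{\alpha_i+\alpha_j}\quad(i\ne j;\ i,j\ge1),$$

leaving the other diagonal entries open for the moment. If $b_j=(x,o)$ and $u=SAx$, then

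$$D_j=-\beta(o)(xu^T+ux^T)+\beta(o)^2(x\cdot Au)\,xx^T.\tag{7}$$

For distinct $i,j\ge1$, the vector $u$ belonging to $b_j$ has $u_i=\alpha_0r_{ij}$, where $r_{ij}=(\alpha_i-\alpha_j)/(\alpha_i+\alpha_j)$. Only $D_i$ and $D_j$ contribute to entry $(i,j)$ of the left side of (5). Since $r_{ij}=-r_{ji}$, the first condition in (6) holds.

For the second condition, define an $n\times(n+1)$ matrix $M$ by $M_{ij}=(D_j)_{ii}-(D_j)_{0i}$. Eq. (7) gives

$$M_{i0}=\beta_2\alpha_0,\qquad M_{ij}=\beta_1\alpha_0r_{ij}\quad(j\ne0,i),\qquad M_{ii}=\beta_1(\alpha_i-\alpha_0-\alpha_iS_{ii}).$$

Choose each $S_{ii}$ so that $Mp^\circ=0$. This is the second condition in (6), and so $S$ arises from some $q$. Moreover, since $|r_{ij}|<1$,

$$|M_{ii}|\ge(n+1)\beta_1\alpha_0>\sum_{j\ne0,i}|M_{ij}|.$$

The last $n$ columns of $M$ thus form a strictly diagonally dominant matrix. Hence the null space of $M$ is spanned by $p^\circ$.

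We can now finish the proof. Suppose that $G_k$ has a unit null vector at $p^\circ+\varepsilon q$ for a sequence of nonzero $\varepsilon\to0$. Along a subsequence, these vectors converge to a unit vector $c$. By Lemma 3, $c$ is supported on the base types and sums to zero.

Because the cues are binary, each quadratic $\varphi_i(z)=z_i(z_i-z_0)$ vanishes at every point $z_s$. We can therefore divide its row equation by $\varepsilon$ before passing to the limit. This gives

$$0=\sum_jc_{b_j}\,\nu(\varphi_i\circ f_{b_j})=\sum_jc_{b_j}\,(M_{ij}+S_{ii}-S_{0i})=\sum_jM_{ij}c_{b_j}.$$

So $c$ is a multiple of $p^\circ$. As its entries sum to zero, $c=0$, which is a contradiction.

Some maximal minor of $G_k$ is therefore a nonzero rational function of the weights. It is unchanged by rescaling them, so it cannot vanish identically on $\mathcal E_m$. Wherever it is nonzero, Eq. (3) has only one solution supported on the permitted trial types. □

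## 6. Perfect equilibria

Theorem 1 covers every admissible parameter value but only generic experiments. Actual experiments are often symmetric, or omit many patterns, and so they may be exceptions. In this section, I fix the experiment and let the parameters be generic instead.

Danks calls an equilibrium *perfect* if $x\cdot V=P(O\mid x)$ for every pattern shown. If the outcome is also deterministic, then $x\cdot V=o$ on every trial. In that case $\mu$ is the point mass at $V$, and the frequencies of the trial types are lost. For almost all parameter values, this is the only obstruction (proof in the appendix).

**Theorem 3.** *Let $P$ be an experiment that is not both deterministic and perfect in this sense, and fix $\alpha_1,\dots,\alpha_n>0$. There are an integer $k$ and a polynomial $D(\alpha_0,\beta_1,\beta_2)$ with the following properties. The polynomial is not identically zero, even on the plane $\beta_1=\beta_2$. For admissible parameters with $D\ne0$, the long-run moments up to order $k$ distinguish $P$ from every other experiment.*

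The constant background is essential here. Without it, two cues that are always shown separately would be updated on separate trials. The product of their individual stationary distributions would then be stationary whatever their relative frequencies.

## 7. Conclusion

The equilibrium of the R–W model omits most of an experiment, but the long-run distribution generically omits none of it. With $n$ cues and known parameters, the omitted information is recovered at about the $n/2$-th moment, and no earlier. These are statements about exact moments of the strengths under independent trials. They do not imply that a learner uses the information, or that it is easy to estimate from behavior. The following questions remain open.

1. For odd $n$, my bounds differ by one. Theorem 2(b) shows that the larger value is correct for $n=1$ and $n=3$. Which is correct for odd $n\ge5$?
2. Are there exceptional parameter values at which the entire stationary distribution fails to determine an experiment covered by Theorem 3?
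3. How many moments are needed if the saliences and learning rates must be recovered along with the experiment?

## Appendix

**Proof of Lemma 1.** I use backward iteration, as in Diaconis and Freedman (1999). Let $\|v\|^2=\sum_iv_i^2/\alpha_i$, and let $J_s$ be the linear part of (1). Then

$$\|J_sv\|^2=\|v\|^2-\beta(o)\bigl(2-\beta(o)\,x\cdot Ax\bigr)(x\cdot v)^2.$$

So $J_s$ fixes $v$ if $x\cdot v=0$, and strictly shortens it otherwise. Choose a list of $n+1$ trial types of positive probability whose patterns span. The product of their linear parts has norm at most some $\theta\in(0,1)$.

Divide the independent trials $s_1,s_2,\dots$ into blocks of length $n+1$. Let $N_0,N_1,\dots$ be the successive waiting times, in blocks, for that list. These are independent geometric variables, and

$$\sum_{t\ge0}\|J_{s_1}\cdots J_{s_t}\|\le(n+1)\sum_{j\ge0}\theta^jN_j.$$

By Jensen's inequality, the right side has a finite exponential moment. Consequently, $f_{s_1}\circ\dots\circ f_{s_t}(V)$ converges almost surely to a limit that does not depend on $V$, and it is dominated by a variable with an exponential moment. This composition has the distribution of the strengths after $t$ trials. The law $\mu$ of the limit is therefore the unique stationary distribution, and all moments converge.

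Finally, the operator $T\varphi=\sum_sP(s)\,\varphi\circ f_s$ preserves the finite-dimensional space $\Pi_k$, and $T^t\varphi$ converges to the constant $\mu(\varphi)$. Any $T$-invariant functional with value one at the constant $1$ must thus equal $\mu$. □

**Proof of Lemma 2.** A listed point other than the origin determines $w$ as the ratio of its coordinates. For a given $w$, the two first coordinates differ by

$$d(w)=(1-\rho)w+\rho>0.$$

This proves distinctness. If $K=1$, there are only two points, and the result is immediate. So assume $K\ge2$. Then $|Z|=4K-2$ if $\ell\ge1$. If $\ell=0$, the origin is listed twice and $|Z|=4K-3$.

For a polynomial $\Gamma$ of degree at most $K$, write $\Gamma(\zeta,\zeta w)=\sum_{j\le K}\zeta^jQ_j(w)$, with $\deg Q_j\le j$. Its restrictions to the two parabolas are

$$g_0(w)=\sum_jw^jQ_j(w),\qquad g_1(w)=\sum_j\rho^j(w-1)^jQ_j(w).$$

Both vanish identically exactly when $\Gamma$ is divisible by the product of the equations of the two distinct parabolas. The pairs $(g_0,g_1)$ therefore form a space of dimension

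$$\binom{K+2}2-\binom{K-2}2=4K-2.$$

It suffices to show that the pairs vanishing on $Z$ form a space of dimension zero if $\ell\ge1$, and at most one if $\ell=0$.

Take such a pair, and write

$$\pi(w)=\prod_{i=\ell}^{\ell+2K-2}(w-i)=w^{2K-1}+\pi_1w^{2K-2}+\cdots,\qquad Q_K=aw^K+a'w^{K-1}+\cdots.$$

Both $g_0$ and $g_1$ are divisible by $\pi$. Comparing their two highest coefficients gives

$$g_0=\pi\cdot(aw+b),\qquad g_1=\rho^K\pi\cdot(aw+b-Ka),\qquad b=a'-a\pi_1.\tag{8}$$

Next, $g_0-g_1=d\cdot H$, where

$$H=\sum_jQ_j(w)\sum_{i<j}w^{j-1-i}\rho^i(w-1)^i=a\sigma w^{2K-1}+(a'\sigma-a\tau)w^{2K-2}+\cdots,$$

with $\sigma=\sum_{i<K}\rho^i$ and $\tau=\sum_{i<K}i\rho^i$. Since $d$ is nonzero at the roots of $\pi$, we have $H=a\sigma\pi$. Comparing the coefficients of $w^{2K-2}$ yields

$$b=a\gamma,\qquad\text{where }\gamma=\tau/\sigma\text{ satisfies }0<\gamma<K-1.$$

By (8), the pair is determined by $a$. This settles the case $\ell=0$.

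If $\ell\ge1$, use the equality $g_0(0)=\Gamma(0,0)=g_1(1)$. It gives

$$a\,\gamma\,\pi(0)=a\,\rho^K(1+\gamma-K)\,\pi(1).$$

Here $\pi(0)<0$ and $\pi(1)\le0$. The coefficient of $a$ is thus negative on the left and nonnegative on the right, and so $a=0$. □

**Proof of Theorem 3.** Set

$$\beta_1=\beta_2=\varepsilon,\qquad \alpha_0=\varepsilon^{-1}-\sum_{i\ge1}\alpha_i.$$

These parameters are admissible for small $\varepsilon$. For every pattern, $\theta_x=\varepsilon\,x\cdot Ax$ satisfies $0\le1-\theta_x=O(\varepsilon)$. Let $V$ have distribution $\mu$, and let $\mu_s$ be the distribution of $f_s(V)$. I will show that the $2^{n+1}$ measures $\mu_s$ are linearly independent when $\varepsilon$ is small.

*Step 1: A uniform bound.* Write $r_s(V)=o-x\cdot V$. The equilibrium $V^*$ minimizes $E\,r_s(V^*)^2$ and does not depend on $\varepsilon$. By hypothesis, this minimum $\eta^2$ is positive.

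Put $\delta=V-V^*$, and draw $s$ independently of $V$. Stationarity of $\|\delta\|^2$, together with $E[r_s(V^*)x]=0$, gives

$$2E(x\cdot\delta)^2=E\bigl[\theta_x\,r_s(V)^2\bigr]\le\eta^2+E(x\cdot\delta)^2.$$

Since the patterns span, the second moments of $V$ are bounded as $\varepsilon\to0$.

*Step 2: No concentration on thin slabs.* Let $g\ne0$ be a vector with $g_0=0$. I claim that, for every fixed $R$,

$$\sup_b\,\mu\bigl(|g\cdot V-b|\le R\varepsilon\bigr)\to0\qquad(\varepsilon\to0).\tag{9}$$

Run $T$ trials $s_1,\dots,s_T$ from $V$, producing strengths $V^1,\dots,V^T$. Define

$$y(s)=o-\sum_{i\ge1}x_iV_i,\qquad \psi(s)=\sum_{i\ge1}g_i\alpha_ix_i.$$

Fix $T$ and a bound $B$, and suppose that all coordinates of $V$ are at most $B$ in absolute value. Eq. (1) gives $V_i^t=V_i+O(\varepsilon)$ for $i\ge1$, and $V_0^t=y(s_t)+O(\varepsilon)$ for $t\ge1$. Hence

$$g\cdot V^T=g\cdot V+\varepsilon Y_T+O(\varepsilon^2),$$

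where

$$Y_T=\psi(s_1)\bigl(y(s_1)-V_0\bigr)+\sum_{t=2}^T\psi(s_t)\bigl(y(s_t)-y(s_{t-1})\bigr).$$

As $V^T$ also has distribution $\mu$, it suffices to prove that, conditionally on $V$,

$$\sup_b\,\Pr\bigl(|Y_T-b|\le R+1\bigr)\to0\qquad(T\to\infty),\tag{10}$$

uniformly in $V$. Then (9) follows by letting $\varepsilon\to0$, next $T\to\infty$, and finally $B\to\infty$, using Step 1.

The argument for (10) is of Littlewood–Offord type (cf. Erdős, 1945). Because the patterns span, there are types $s,s'$ in the support of $P$ with $|\psi(s)-\psi(s')|=h>0$. The variance of $y$ under $P$ is at least $\eta^2$, so there are also types $u,u'$ in the support with $|y(u)-y(u')|\ge\eta$.

Replacing three consecutive trials $(u,s,s)$ by $(u,s',s)$ changes $Y_T$ by an amount $\Delta(u)$ that does not depend on the other trials. The formula for $Y_T$ gives

$$|\Delta(u)-\Delta(u')|=h\,|y(u)-y(u')|\ge h\eta.$$

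We may therefore assume that $|\Delta(u)|\ge h\eta/2$.

Divide the trials into disjoint triples, and call a triple *free* if it is $(u,s,s)$ or $(u,s',s)$. The number $F$ of free triples tends to infinity in probability, uniformly in $V$. Condition on which triples are free, and on every trial except the middle trials of those triples. Then $Y_T$ is a constant plus $\Delta(u)$ times a binomial variable with $F$ trials and success probability $P(s')/(P(s)+P(s'))$. Its largest atom is $O(F^{-1/2})$, and an interval of fixed length contains a bounded number of its atoms. This proves (10), and hence (9).

*Step 3: Independence.* For every trial type $s=(x,o)$, consider the slab $H_s=\{V:|r_s(V)|\le R\varepsilon\}$. We have

$$r_s(f_s(V))=(1-\theta_x)\,r_s(V).$$

By Step 1, we can fix $R$ so large that $\mu_s(H_s)\ge\tfrac34$ for all $s$ and all small $\varepsilon$.

For a different type $t=(x',o')$, Eq. (1) gives

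$$r_s(f_t(V))=(o-o')-(x-x')\cdot V+\varepsilon X,$$

where $X$ has a bounded second moment. If $x=x'$, then $|o-o'|=1$, and so $\mu_t(H_s)\to0$. If $x\ne x'$, the same conclusion follows from (9) with $g=x-x'$. For small $\varepsilon$, the matrix $[\mu_t(H_s)]$ is therefore strictly diagonally dominant, and the measures $\mu_t$ are linearly independent.

Fix such an $\varepsilon$. The measures have exponential moments, so a linear combination of them whose moments all vanish is zero. The null spaces of $G_1,G_2,\dots$ thus form a decreasing sequence with zero intersection. Hence some $G_k$ has a nonzero maximal minor.

That minor is a rational function of $(\alpha_0,\beta_1,\beta_2)$, and it is nonzero at a point with $\beta_1=\beta_2$. Let $D$ be its numerator. For admissible parameters with $D\ne0$, Eq. (3) has $P$ as its only solution. □
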